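# The Oracle Property for a Sparse Adjustment of a Spatial Weight Matrix: Corrected Statement and Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam and Souza (2020) estimate the weight matrix of a spatial lag model with $N$ units and $T$ periods as a combination of expert matrices plus a sparse adjustment. Their main theorem is an oracle property for the adaptive LASSO estimator of the adjustment. We show that its assumptions, as printed in the accepted manuscript, contradict each other, so that the theorem is true but applies to no model. We then give a short proof of a non-empty version for the same estimators, with or without expert matrices, under approximate sparsity and serial dependence. The selection result and the asymptotic variance are the original ones. The centering is corrected, the identification and some regularity conditions are strengthened, and we require $N^2\log T/T\to0$. A Gaussian example shows that the original centering fails, and that the growth condition cannot be relaxed by more than a logarithmic factor.

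*Key words and phrases.* Spatial lag model; adaptive LASSO; oracle property; approximate sparsity; many instruments; functional dependence.

## 1 Introduction

In a spatial lag model the outcome of each unit responds to the outcomes of the others, with strengths recorded in a spatial weight matrix. This matrix is seldom known, and panel data offer a way to estimate it. Ahrens and Bhattacharjee (2015) use a two-step LASSO, and de Paula et al. (2019) use penalized GMM. Both rely on the matrix itself being sparse. Chernozhukov et al. (2021) shrink towards a specified network, while Li et al. (2026) allow a low-rank component when a noisy network is observed.

Lam and Souza (2020), henceforth LS, write the matrix as a linear combination of $M$ expert matrices plus a sparse adjustment. Their central result, Theorem 3, states that the adaptive LASSO finds the large entries of the adjustment, sets the others to zero, and is asymptotically normal. They reach it through two preliminary theorems on rates, with separate assumptions for $M>0$ and $M=0$. The closest later work is Cen et al. (2025), who use the same framework with varying coefficients but no adjustment matrix. We know of no other proof of the LS theorem. Our references are to the accepted manuscript of LS. We have not seen its supplement, so our comparison is with the route described in its main text.

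The LS theorem has a difficulty that comes before any proof. It requires the smallest eigenvalues of two matrices to grow like $N^a$ and $N^b$, with $a,b>0$, while its other assumptions keep both bounded (Theorem 1). This proves the printed statement in a few lines, but only by showing that it is empty.

Our main result, Theorem 2, is therefore an oracle property for $a=b=0$. **It is not the printed statement.** It corrects the centering, strengthens the conditions listed in Section 3.3.1, and requires $N^2\log T/T\to0$, whereas LS intend to allow $N>T$ when $M>0$. Section 4 shows that the change of centering is necessary, and that the growth condition is necessary up to a logarithm. The obstacle is the familiar bias from many instruments (Bekker, 1994).

Three observations keep the proof short. First, the sample moment matrices have bounded row sums and are entrywise close to their means, so one product rule controls them all. Second, profiling out the regression coefficients changes each entry of the Hessian by $O(1/N)$, so $M>0$ and $M=0$ can be treated together. Third, the small entries of the adjustment can be moved into the score, after which they play no role.

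The remaining ingredients are standard. The adaptive LASSO is due to Zou (2006), and Zhou et al. (2009) analyze it with a LASSO initial estimator. We use the cone argument of Bickel et al. (2009), the primal-dual construction of Wainwright (2009), and the $m$-dependent decomposition found in Liu et al. (2013). Bounding the error in the nuisance parameters by $N^{-1}$ times the $L_1$ error of the adjustment is an idea from Theorem 1 of LS, and we prove the form that we need. No result of LS is invoked.

Section 2 defines the estimators, Section 3 states the assumptions and main results, and Section 4 gives two examples. The proofs follow the conclusion.

## 2 Model and Estimators

The model is
$$
y_t=\mu^*+W^*y_t+X_t\beta^*+\epsilon_t,\qquad W^*=A^*+\sum_{r=1}^M\delta_r^*W_{0r},\qquad t=1,\dots,T. \tag{2.1}
$$
Here $y_t\in\mathbb R^N$, $X_t$ is $N\times K$, and $|\sum_r\delta_r^*|\le1$. The adjustment $A^*$ and the known matrices $W_{0r}$ have zero diagonals. We write $V\delta=\sum_r\delta_rW_{0r}$. When $M=0$, all terms involving $\delta$ are absent.

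We identify an $N\times N$ matrix with the $N^2$-vector of its stacked rows, so that $A$ is the vector $\xi$ of LS. The norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ are entrywise. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.1 Instruments and sample moments

Let $B_t$ be an $N\times L$ matrix of instruments, with $L\ge K$ and time average $\bar B$. Write $X_{t,k}$ and $B_{t,l}$ for columns, and define the $N\times N$ matrices
$$
\hat D_l=\frac1T\sum_t y_t(B_{t,l}-\bar B_l)^\top,\quad
\hat C_{kl}=\frac1T\sum_t X_{t,k}(B_{t,l}-\bar B_l)^\top,\quad
\hat E_l=\frac1T\sum_t \epsilon_t(B_{t,l}-\bar B_l)^\top .
$$
Their averages over $l$ are $\hat D$, $\hat C_k$ and $\hat E$. This corresponds to the weights $\gamma=L^{-1}1_L$ of LS. Let $\hat C$ be the $N^2\times K$ matrix with columns $\hat C_k$.

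Let $\hat\Gamma$ be the $L\times K$ matrix with entries $N^{-1}\operatorname{tr}\hat C_{kl}$, and put $\hat P=(\hat\Gamma^\top\hat\Gamma)^{-1}\hat\Gamma^\top$. The profiled coefficient and the loss of LS, with $a=0$, are
$$
\beta(W)=\hat P\,\big(N^{-1}\operatorname{tr}\{(I-W)\hat D_l\}\big)_{l\le L},\qquad
\mathcal L(W,\beta)=\tfrac12\big|(I-W)\hat D-\hat C\beta\big|_2^2 .
$$

### 2.2 Penalized estimators

The LASSO estimator $(\tilde A,\tilde\delta)$ minimizes
$$
\mathcal L\big(A+V\delta,\ \beta(A+V\delta)\big)+\lambda_T|A|_1\quad\text{subject to }\Big|\sum_r\delta_r\Big|\le1. \tag{2.2}
$$
Put $\tilde\beta=\beta(\tilde A+V\tilde\delta)$. The adaptive LASSO estimator $\hat A$ minimizes
$$
\lambda_T\sum_j\frac{|A_j|}{|\tilde A_j|}+
\begin{cases}\mathcal L(A+V\tilde\delta,\ \tilde\beta),&M>0,\\ \mathcal L(A,\ \beta(A)),&M=0,\end{cases} \tag{2.3}
$$
where $\tilde A_j=0$ forces $A_j=0$. In both problems $A$ has zero diagonal, and each row sum of the fitted weight matrix must lie in $(-1,1)$. We call the latter the *row constraints*. These are problems (3.4), (3.6) and (3.9) of LS.

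## 3 Properties of the Estimators

### 3.1 Matrix notations

Let $\hat\Phi$ be the $N^2\times K$ matrix with columns $\hat\Phi_k=\sum_l\hat P_{kl}\hat D_l^\top$, and put $\hat b=\hat P(N^{-1}\operatorname{tr}\hat E_l)_{l\le L}$. Model (2.1) gives
$$
(I-W^*)\hat D_l=\sum_k\beta_k^*\hat C_{kl}+\hat E_l, \tag{3.1}
$$
and hence
$$
\begin{aligned}
\beta(W)-\beta^*&=\hat b-N^{-1}\hat\Phi^\top(W-W^*),\\
\mathcal L(W,\beta)&=\tfrac12\big|\hat E-(W-W^*)\hat D-\hat C(\beta-\beta^*)\big|_2^2 .
\end{aligned} \tag{3.2}
$$
Define the $N^2\times N^2$ matrices
$$
\hat G=I_N\otimes\hat D\hat D^\top,\qquad \hat Q=I_N\otimes\hat D^\top-N^{-1}\hat C\hat\Phi^\top,\qquad \hat H=\hat Q^\top\hat Q .
$$
Then $\hat G$ is the Hessian of the loss in $W$ for fixed $\beta$, and $\hat H$ is the Hessian after profiling. We write $D_l$ and $C_{kl}$ for the expectations of $\hat D_l$ and $\hat C_{kl}$. The matrices $D,C,\Gamma,P,\Phi,G,Q,H$ are built from these by the same formulas.

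### 3.2 Time series variables

Each entry of $X_t$, $B_t$ and $\epsilon_t$ has the form $\zeta_t=f(\dots,e_{t-1},e_t)$, where the vectors $e_t$ are i.i.d. and collect all innovations. The model may change with $T$. The functional dependence measure of Wu (2005) is
$$
\theta_{t,d}(\zeta)=(E|\zeta_t-\zeta_t'|^d)^{1/d},
$$
where $\zeta_t'$ is computed with an independent copy of $e_0$.

Throughout, $N,T\to\infty$ with $K,L,M$ and $\beta^*$ fixed, and $c_T=T^{-1/2}\log^{1/2}(T\vee N)$. The symbol $\lesssim$ denotes inequality up to a non-random constant. For random quantities, it is understood to hold with probability tending to one.

### 3.3 Assumptions

The labels match those of LS, whose versions we call LS-M1, and so on. No counterpart of LS-R2 is needed.

**M1.** $\|W^*\|_\infty\le\eta$ for a constant $\eta<1$.

**M2.** For a constant $\tau_0>0$, the set $J=\{j:|A_j^*|\ge\tau_0\}$ has a bounded number of positions in each row. Thus $n=|J|=O(N)$. We write $A^*=A^\circ+A^\sharp$, with $A^\circ$ supported on $J$ and $A^\sharp$ on $J^c$.

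**M3.** $X_t$ and $\epsilon_t$ have mean zero, and $\{B_t\}$ is independent of $\{\epsilon_t\}$. For some $w>2$, the entries of all three have uniformly bounded moments of order $2w$.

**M4.** For some $\alpha>1/2-1/w$, we have $\sum_{t\ge m}\theta_{t,2w}(\zeta)\lesssim m^{-\alpha}$, uniformly over $m\ge1$ and these entries $\zeta$.

**M5.** There are integers $p=p_T\ge1$ with $n/p\to0$ such that
$$
|Q(x+Vh)|_2^2\gtrsim|x|_2^2+N|h|_2^2
$$
for all $h\in\mathbb R^M$ and all zero-diagonal $x$ with at most $p$ non-zero entries.

**R1.** $\|W_{0r}\|_\infty\lesssim1$ for each $r$.

**R3.** The singular values of $N^{-1}E(B_t^\top X_t)$ are bounded away from zero.

**R4.** The eigenvalues of $G$ are bounded away from zero and infinity.

**R5.** $\|\operatorname{cov}(X_{t,k},B_{t,l})\|_\infty\lesssim1$ for all $k,l$.

**R6.** $\|\operatorname{var}(B_{t,l})\|\lesssim1$ for all $l$, and $\sum_\tau\|E(\epsilon_t\epsilon_{t+\tau}^\top)\|\lesssim1$.

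**R7.** $\lambda_T=C_\lambda c_T$, where the constant $C_\lambda$ is large enough in terms of the constants above.

**R8.** $Nc_T\to0$, $N=o(T^{w/4-1/2}\log^{w/4}T)$ and $\|A^\sharp\|_\infty=o(T^{-1/2})$. If $M>0$, also $n\log^{1/2}T=o(N)$.

#### 3.3.1 Explanations for the assumptions

Compared with the hypotheses of LS at $a=b=0$, we ask for more in the following places.

1. *Growth.* We use $Nc_T\to0$ where LS use $nc_T\to0$. The two agree when $n\asymp N$, which is their intended setting for $M=0$.
2. *Identification.* LS-M5 bounds $T|(x+Vh)D+Cv|_2^2$ below by a multiple of $|x|_2^2+|h|_2^2+|v|_2^2$ on certain sparse supports. It implies M5 once the factor $T$ is removed, $|h|_2^2$ and $|v|_2^2$ are weighted by $N$, and all supports of size $p$ are allowed.
3. *Regularity.* R1 bounds row sums where LS-R1 bounds column sums. R6 covers all $L$ instruments, and R7 takes the constant to be large. Theorem 2 also assumes that the covariance matrix being inverted stays non-singular.

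Cen et al. (2025) impose a related growth condition, scaling and row-sum bound, and allow $a=b=0$. We do not claim that items 2 and 3 are the weakest possible.

In the other direction, we do not need exponential tails, the martingale structure in LS-R2, the second halves of LS-R5 and LS-R5′, or separate predictive dependence conditions. We also drop $n=o(N^{1/2})$ and the bound on $|A^\sharp|_1$ in LS-R8.

#### 3.3.2 Identification with one covariate

For $K=1$, M5 is easy to verify. Taking expectations in (3.1) gives $(I-W^*)D=\beta^*C$, and $\beta^*\ne0$ by R4. Hence $QU=\{U-\kappa(I-W^*)\}D$ for a scalar $\kappa$ depending on $U$.

If $U$ has zero diagonal, the matrix in braces has Euclidean norm at least $N^{1/2}|\kappa|$. Since $|I-W^*|_2\le2N^{1/2}$, that norm is also at least $|U|_2/3$. So $|QU|_2\gtrsim|U|_2$ by R4, which gives M5 when $M=0$.

When $M>0$, R1 gives $|\langle x,Vh\rangle|\lesssim p^{1/2}|x|_2|h|_2$. Choosing $p$ with $n=o(p)$ and $p=o(N)$, we obtain M5 whenever $|Vh|_2^2\gtrsim N|h|_2^2$.

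### 3.4 Main results

LS-R4 requires $\lambda_{\min}(DD^\top)\gtrsim N^a$ with $a>0$. LS-R6 requires $\lambda_{\min}(\operatorname{var}B_{t,1})\gtrsim N^b$ with $b>0$.

**Theorem 1.** *Suppose that M1 holds and that the entries of $X_t$, $B_t$ and $\epsilon_t$ have uniformly bounded variances, as they do under LS-M3. Then*
$$
\lambda_{\min}(DD^\top)\lesssim1,\qquad\lambda_{\min}(\operatorname{var}B_{t,1})\lesssim1 .
$$
*Hence no sequence of models satisfies the printed hypotheses of Theorem 3 of LS, for $M>0$ or for $M=0$.*

For the oracle property, define as in LS
$$
R=G_{JJ}^{-1}(I_N\otimes D)_{J\cdot},\qquad
\Sigma=\sum_\tau E(\epsilon_t\epsilon_{t+\tau}^\top)\otimes\operatorname{cov}(B_t\gamma,B_{t+\tau}\gamma).
$$
Let $g=(1/A_j^*)_{j\in J}$. Put $\Lambda=G$ if $M>0$ and $\Lambda=H$ if $M=0$, and define $\hat\Lambda$ likewise.

**Theorem 2 (Oracle property).** *Let the assumptions of Section 3.3 hold, including $Nc_T\to0$. With probability tending to one, (2.2) has a solution, and for any such solution (2.3) has a unique minimizer, which satisfies*
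$$
\operatorname{sign}(\hat A_J)=\operatorname{sign}(A_J^*),\qquad \hat A_{J^c}=0 .
$$
*Let $S$ be a non-random $q\times n$ matrix, with $q$ fixed and $\|S\|_\infty\lesssim1$. Suppose that the eigenvalues of $\Omega=SR\Sigma R^\top S^\top$ are bounded away from zero. Then*
$$
T^{1/2}\Omega^{-1/2}S\big(\hat A_J-A_J^*+\lambda_T\Lambda_{JJ}^{-1}g\big)\xrightarrow{\mathcal D}N(0,I_q). \tag{3.3}
$$
*If $n\log^{1/2}T=o(N)$, then $\Lambda$ can be replaced by $G$ also when $M=0$.*

The centering differs from that of LS in two ways. They take $g_j=\operatorname{sign}(A_j^*)$, which omits the adaptive weight $1/|A_j^*|$. They also use $G$ when $M=0$. In that case LS-R8′ makes the whole centering term negligible by requiring $N^{a-b}\log(T\vee N)\to0$, which cannot hold for $a=b=0$.

## 4 Illustrations

In both examples $K=L=1$, $\beta^*=1$ and $\mu^*=0$. The vectors $B_t=X_t$ are i.i.d. $N(0,I_N)$, and are independent of the i.i.d. centered Gaussian errors.

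### 4.1 One link

Let $M=1$ and $\delta^*=0$. Let $W_{01}$ permute units $3,\dots,N$ cyclically and be zero elsewhere. The only non-zero entry of $A^*$ is $A_{12}^*=1/2$. The errors have unit variances and are uncorrelated, except that $\operatorname{cov}(\epsilon_{t1},\epsilon_{t2})=-1/2$. Take $S=1$, and $\lambda_T$ as in R7.

**Theorem 3.** *In this model the following hold.*

*(i) If $Nc_T\to0$ and $\log^{1/2}T=o(N)$, all hypotheses of Theorem 2 are satisfied. With $\operatorname{sign}(A_J^*)$ in place of $g$, the statistic in (3.3) tends to $-\infty$ in probability.*

*(ii) If $(T\log T)^{1/2}=o(N)$ and $N\le T$, all hypotheses of Theorem 2 except $Nc_T\to0$ are satisfied. Sign consistency and (3.3) cannot both hold, with either choice of $g$.*

### 4.2 Reciprocal pairs

Let $M=0$, $\epsilon_t\sim N(0,I_N)$ and $Nc_T\to0$. Let $A^*$ join $n/2$ disjoint pairs of units, with weight $1/2$ in both directions. The assumptions of Section 3.3 hold, with M5 following from Section 3.3.2.

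Put $\pi_T=1-1/T$ and $\Pi=(I-A^*)^{-1}$. Then $QU=\pi_T\{U\Pi-N^{-1}\operatorname{tr}(U\Pi)I\}$. On each pair, $\Pi$ has diagonal entries $4/3$ and off-diagonal entries $2/3$. Hence
$$
G_{JJ}=\frac{20\pi_T^2}{9}I_n,\qquad H_{JJ}=G_{JJ}-\frac{4\pi_T^2}{9N}1_n1_n^\top,\qquad
G_{JJ}^{-1}g=\Big(1-\frac n{5N}\Big)H_{JJ}^{-1}g .
$$
For inference on a single link, $G$ can therefore replace $H$ in (3.3) if and only if $n\log^{1/2}T=o(N)$.

## 5 Conclusion

The printed oracle theorem of LS has incompatible assumptions. Under the conditions of Section 3.3, its selection result and variance formula are valid and have a short proof, once the centering is corrected. When $N$ is much larger than $(T\log T)^{1/2}$, the oracle property can fail even with a single link and Gaussian data. Inference in that range would need a further bias correction or a different estimator.

## Supplementary Material: Proofs

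Write $\lambda=\lambda_T$ and $\Pi=(I-W^*)^{-1}$. By M1, $\|\Pi\|_\infty\le(1-\eta)^{-1}$.

### S.1 Proof of Theorem 1

The smallest eigenvalue of a covariance matrix is at most any diagonal entry, which gives the second bound.

For the first, note that the entries of $y_t-Ey_t$ and of $z_t=(B_t-\bar B)\gamma$ have bounded second moments. Choose an orthogonal matrix $O$ such that $\operatorname{tr}(OD)$ is the sum of the singular values of $D$. By the Cauchy–Schwarz inequality,
$$
N\sigma_{\min}(D)\le\operatorname{tr}(OD)=\frac1T\sum_tE\{z_t^\top O(y_t-Ey_t)\}\lesssim N.\qquad\square
$$

### S.2 Sample moments

Call a centered process $\zeta_t=f(\dots,e_{t-1},e_t)$ *admissible* if $E|\zeta_t|^w$ and
$$
\nu=\sup_{m\ge0}(m+1)^\alpha\sum_{t\ge m}\theta_{t,w}(\zeta)
$$
are bounded uniformly in $T$. By M3, M4 and Hölder's inequality, centered entries of $X_t,B_t,\epsilon_t$ and centered products of two entries are admissible, with common bounds. So are linear combinations of these whose coefficients have bounded absolute sum.

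We quote two general results on scalar sums.

* **Nagaev inequality** (Wu and Wu, 2016, Theorem 2). If $w>2$ and $\alpha>1/2-1/w$, then for all $z>0$,
$$
P\Big(\Big|\sum_{t\le T}\zeta_t\Big|\ge z\Big)\le C_1T\nu^wz^{-w}+C_2\exp\{-C_3z^2/(T\nu^2)\},
$$
where the positive constants depend only on $w$ and $\alpha$.
* **Central limit theorem for $m$-dependent arrays** (Berk, 1973, applied along subsequences). Fix $m$. Suppose row $T$ consists of $T$ centered $m$-dependent variables with uniformly bounded moments of order $w>2$, and its sum has variance $\gtrsim T$. Then the standardized sums converge in distribution to $N(0,1)$.

**Lemma 1.** *If $\zeta$ is admissible, then $E(\sum_{t\le T}\zeta_t)^2\lesssim T$. If also its long-run variance is $1$ for each $T$, then $T^{-1/2}\sum_{t\le T}\zeta_t\to N(0,1)$ in distribution.*

*Proof.* Let $\zeta_t^{(m)}=E(\zeta_t\mid e_{t-m},\dots,e_t)$ and $\zeta_t^{(-1)}=0$. The difference $\zeta_t^{(k)}-\zeta_t^{(k-1)}$ is a function of $e_{t-k},\dots,e_t$, and has mean zero given $e_{t-k+1},e_{t-k+2},\dots$. For fixed $k$, these differences are therefore orthogonal in $t$.

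Each difference is a conditional expectation of the change in $\zeta_t$ when $e_{t-k}$ is resampled, so its $L^2$ norm is at most $\theta_{k,2}(\zeta)$. Summing over $k>m$ gives, for every $T'$,
$$
\Big\|T'^{-1/2}\sum_{t\le T'}(\zeta_t-\zeta_t^{(m)})\Big\|_{L^2}\le\nu(m+2)^{-\alpha}.
$$
The case $m=-1$ is the first claim. Letting $T'\to\infty$ shows that $\zeta^{(m)}$ has long-run variance $1+O(m^{-\alpha})$. Hence $T^{-1/2}\sum_{t\le T}\zeta_t^{(m)}$ has variance $1+O(m^{-\alpha}+m^2/T)$. Apply the $m$-dependent theorem for fixed large $m$, and then let $m\to\infty$ using the display with $T'=T$. $\square$

Call a random $N\times N$ matrix $\hat U$, with non-random counterpart $U$, *regular* if $\|U\|_\infty\lesssim1$ and $|\hat U-U|_\infty\lesssim c_T$. Since $Nc_T\to0$, this implies $\|\hat U\|_\infty\lesssim1$. Put $\hat F=\hat H-\hat G$ and $F=H-G$. Let $\hat\Psi$ be the $N^2\times K$ matrix with columns $\hat C_k\hat D^\top$.

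**Lemma 2.** *Under the assumptions of Section 3.3:*

*(a) $|\hat E_l|_\infty\lesssim c_T$ and $|\hat P|_\infty\lesssim1$. The matrices $\hat C_k$, $\hat D$, $W_{0r}\hat D$ and $\hat\Phi_k^\top$ are regular.*

*(b) For non-random $U$, $E\langle\hat E_l,U\rangle^2\lesssim|U|_2^2/T$. For regular $\hat U$, $N^{-1}\langle\hat E_l,\hat U\rangle=o_p(T^{-1/2})$.*

*(c) The entries of $\hat G$, $\hat\Psi$, $N^{-1}\hat C^\top\hat C$ and $N\hat F$ are bounded, and differ from their population versions by $\lesssim c_T$. Moreover, $\|\hat H-H\|\lesssim Nc_T$, $\|\hat Q\|\lesssim1$, and for all $N\times N$ matrices $U$,*
$$
|\hat GU|_\infty+|\hat HU|_\infty\lesssim\|U\|_\infty. \tag{S.1}
$$

*Proof.* (a) Apply the Nagaev inequality with $z=C'Tc_T$ to the $O(N^2)$ centered entries and products. For large $C'$, the probability that any of their averages exceeds $C'c_T$ in absolute value is
$$
\lesssim N^2T^{1-w/2}\log^{-w/2}T+N^2(T\vee N)^{-3}\to0 .
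$$
Centering at $\bar B$ adds products of two sample means. These are $\lesssim c_T^2$, and have expectation $O(1/T)$ by Lemma 1. So $|\hat E_l|_\infty\lesssim c_T$, and $\hat C_{kl}$ is regular by R5.

Left multiplication by a non-random matrix with bounded row sums preserves regularity. By (3.1), M1 and R1, this covers $\hat D_l$ and $W_{0r}\hat D$. By R3, $P$ is bounded and $|\hat P-P|_\infty\lesssim c_T$, which covers $\hat\Phi_k^\top$.

(b) Put $z_t=B_{t,l}-\bar B_l$, so that $\langle\hat E_l,U\rangle=T^{-1}\sum_t\epsilon_t^\top Uz_t$. By independence, its second moment is the quadratic form at $U$ of
$$
T^{-2}\sum_{t,t'}E(\epsilon_t\epsilon_{t'}^\top)\otimes E(z_tz_{t'}^\top).
$$
Since $\|E(z_tz_{t'}^\top)\|\le4\|\operatorname{var}B_{t,l}\|$, R6 gives the first claim. In particular, $|\hat E_l|_2=O_p(NT^{-1/2})$. For regular $\hat U$ we have $|U|_2\lesssim N^{1/2}$ and $|\hat U-U|_2\lesssim Nc_T$. Hence
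$$
N^{-1}\langle\hat E_l,\hat U\rangle=O_p\{T^{-1/2}(N^{-1/2}+Nc_T)\}=o_p(T^{-1/2}).
$$

(c) For regular $\hat U_1$ and $\hat U_2$, the entries of $U_1U_2^\top$ are bounded, and
$$
|\hat U_1\hat U_2^\top-U_1U_2^\top|_\infty\le|\hat U_1-U_1|_\infty\|\hat U_2\|_\infty+\|U_1\|_\infty|\hat U_2-U_2|_\infty\lesssim c_T .
$$
This handles $\hat G$, $\hat\Psi$ and the entries $N^{-1}\operatorname{tr}(\hat C_k\hat C_{k'}^\top)$ of $N^{-1}\hat C^\top\hat C$. Since $K$ is fixed, the claim follows for
$$
N\hat F=\hat\Phi(N^{-1}\hat C^\top\hat C)\hat\Phi^\top-\hat\Psi\hat\Phi^\top-\hat\Phi\hat\Psi^\top .
$$
Next, $\|\hat H-H\|\le N|\hat G-G|_\infty+N^2|\hat F-F|_\infty\lesssim Nc_T$. Also $\|Q\|\le\|D\|+N^{-1}|C|_2|\Phi|_2\lesssim1$, so $\|\hat Q\|\lesssim1$. Finally, (S.1) follows from $\hat GU=U\hat D\hat D^\top$ and $|\hat FU|_\infty\lesssim|U|_1/N$. $\square$

### S.3 The LASSO stage

Write $A=A^\circ+x$ and $\delta=\delta^*+h$. By (3.2), the profiled loss is, up to an additive constant,
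$$
\tfrac12|\hat Q(x+Vh)|_2^2-\langle s,x+Vh\rangle, \tag{S.2}
$$
where
$$
s=\hat E\hat D^\top-\hat\Psi\hat b-N^{-1}\hat\Phi\hat C^\top(\hat E-\hat C\hat b)+\hat HA^\sharp .
$$
Apply Lemma 2(b) with $\hat U=I$, $\hat C_k$ and $W_{0r}\hat D$. It shows that $\hat b$, $N^{-1}\hat C^\top\hat E$ and $N^{-1}\langle\hat E\hat D^\top,W_{0r}\rangle$ are $o_p(T^{-1/2})$. By Lemma 2(c) and R8,
$$
\rho:=|\hat b|_2+\|A^\sharp\|_\infty+|s-\hat E\hat D^\top|_\infty+N^{-1}\sum_r|\langle s,W_{0r}\rangle|=o_p(T^{-1/2}). \tag{S.3}
$$
Since $|\hat E\hat D^\top|_\infty\le|\hat E|_\infty\|\hat D\|_\infty\lesssim c_T$, R7 gives $|s|_\infty\le\lambda/2$ with probability tending to one.

**Lemma 3.** *Under the assumptions of Section 3.3, (2.2) has a solution with probability tending to one. Uniformly over its solutions,*
$$
\lambda|\tilde A-A^\circ|_\infty=o_p(T^{-1/2}).
$$
*If $M>0$, also $|\tilde\delta-\delta^*|_2+|\tilde\beta-\beta^*|_2=o_p(T^{-1/2})$.*

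*Proof.* By Lemma 2(c) and $|Vh|_2^2\lesssim N|h|_2^2$, M5 also holds for $\hat Q$. Drop the row constraints for now. The criterion is coercive, so it has a minimizer. Let $(x,h)$ be any one.

Comparing $(x,h)$ with $(x,0)$, and using (S.1) and (S.3), gives
$$
N|h|_2^2\lesssim\tfrac12|\hat QVh|_2^2\le\langle s,Vh\rangle-\langle x,\hat HVh\rangle\lesssim(N\rho+|x|_1)|h|_2 .
$$
Together with the first line of (3.2), this yields
$$
|h|_2+|\tilde\beta-\beta^*|_2\lesssim\rho+|x|_1/N. \tag{S.4}
$$
Comparing $(x,h)$ with $(0,0)$, and using $|s|_\infty\le\lambda/2$ and $|A^\circ|_1-|A^\circ+x|_1\le2|x_J|_1-|x|_1$, gives
$$
|\hat Q(x+Vh)|_2^2+\lambda|x|_1\le4\lambda n^{1/2}|x|_2+2N\rho|h|_2. \tag{S.5}
$$

Suppose that $|x|_1>N\rho$. By (S.4), the last term of (S.5) is $\lesssim\rho|x|_1$, and hence at most $\lambda|x|_1/2$. Thus $|x|_1\le8n^{1/2}|x|_2$. Let $x'$ retain the $p$ entries of $x$ that are largest in absolute value. Then $|x-x'|_2\le|x|_1/p^{1/2}=o(1)|x|_2$, so M5 gives
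$$
|\hat Q(x+Vh)|_2\ge|\hat Q(x'+Vh)|_2-\|\hat Q\|\,|x-x'|_2\gtrsim|x|_2 .
$$
Now (S.5) gives $|x|_2\lesssim\lambda n^{1/2}$ and $|x|_1\lesssim\lambda n$.

Whether or not $|x|_1>N\rho$, we therefore have
$$
|x|_1\lesssim\lambda n+N\rho,\qquad|x|_\infty\lesssim\lambda n^{1/2}+N\rho .
$$
Since $n\lesssim N$ and $N\lambda\to0$, we get $\lambda|x|_\infty\lesssim\lambda^{3/2}+\rho=o_p(T^{-1/2})$. When $M>0$, the right side of (S.4) is $\lesssim\rho+\lambda n/N=o_p(T^{-1/2})$ by R8.

Finally, $\|x+Vh-A^\sharp\|_\infty=o_p(1)$. By M1, every minimizer satisfies the row constraints, so dropping them did not change the set of solutions. $\square$

### S.4 Proof of Theorem 2

Write $A=A^\circ+x$. Up to a constant, the loss in (2.3) is
$$
\tfrac12\langle x,\hat\Lambda x\rangle-\langle s',x\rangle,\qquad\text{with}\quad|s'-\hat E\hat D^\top|_\infty=o_p(T^{-1/2}). \tag{S.6}
$$
For $M=0$ this is (S.2) and (S.3), with $s'=s$. For $M>0$, (3.2) gives
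$$
s'=\hat E\hat D^\top+\hat G\{A^\sharp-V(\tilde\delta-\delta^*)\}-\hat\Psi(\tilde\beta-\beta^*),
$$
and (S.6) follows from Lemmas 2(c) and 3.

*Step 1: the Hessian on $J$.* By M2 and R4, $G_{JJ}$ is block diagonal, with blocks of bounded size and eigenvalues bounded away from zero. So $\|G_{JJ}^{-1}\|_\infty\lesssim1$. When $M=0$,
$$
H_{JJ}^{-1}-G_{JJ}^{-1}=-G_{JJ}^{-1}F_{JJ}H_{JJ}^{-1},
$$
where $G_{JJ}^{-1}F_{JJ}$ has entries $O(1/N)$, and $\|H_{JJ}^{-1}\|\lesssim1$ by M5. Thus, for every $M$,
$$
\text{each row of }\Lambda_{JJ}^{-1}-G_{JJ}^{-1}\text{ has }|\cdot|_2\lesssim n^{1/2}/N\text{ and }|\cdot|_1\lesssim n/N. \tag{S.7}
$$
In particular, $\|\Lambda_{JJ}^{-1}\|_\infty\lesssim1$.

In the columns $J$, a row of $\hat G$ has a bounded number of non-zero entries, and a row of $\hat F$ has $n=O(N)$ entries. Lemma 2(c) and a Neumann series therefore give
$$
\|\hat\Lambda_{\cdot J}\|_\infty\lesssim1,\qquad\|\hat\Lambda_{JJ}-\Lambda_{JJ}\|_\infty\lesssim c_T,\qquad\|\hat\Lambda_{JJ}^{-1}-\Lambda_{JJ}^{-1}\|_\infty\lesssim c_T. \tag{S.8}
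$$

*Step 2: selection.* By Lemma 3, $|\tilde A-A^\circ|_\infty=o_p(1)$. Put $\tilde g=(1/\tilde A_j)_{j\in J}$, and define
$$
\check x_J=\hat\Lambda_{JJ}^{-1}(s_J'-\lambda\tilde g),\qquad\check x_{J^c}=0,\qquad\Delta=s'-\hat\Lambda\check x .
$$
Then $\Delta_J=\lambda\tilde g$, and (S.8) gives $|\check x|_\infty+|\Delta|_\infty\lesssim\lambda$. So $A^\circ+\check x$, $\tilde A$ and $A^*$ have the same signs on $J$, with probability tending to one.

By convexity of the absolute value, moving from $\check x$ to $\check x+v$ increases the criterion (2.3) by at least
$$
\tfrac12\langle v,\hat\Lambda v\rangle+\sum_{j\notin J}\Big(\frac\lambda{|\tilde A_j|}-|\Delta_j|\Big)|v_j| .
$$
All coefficients in the sum are positive, because $\max_{j\notin J}|\tilde A_j|=o_p(1)$. Also, $\hat\Lambda$ is positive semidefinite and $\hat\Lambda_{JJ}$ is invertible. The increase is therefore positive for every $v\ne0$.

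The weight matrix fitted at $\check x$ is within $o_p(1)$ of $W^*$ in $\|\cdot\|_\infty$, so the row constraints hold. Hence $\hat A=A^\circ+\check x$ is the unique minimizer, which proves the first assertion.

*Step 3: normality.* Lemma 3 gives $\lambda|\tilde g-g|_\infty=o_p(T^{-1/2})$. By (S.6), (S.8) and $c_T^2=o(T^{-1/2})$,
$$
\big|\hat A_J-A_J^*+\lambda\Lambda_{JJ}^{-1}g-\Lambda_{JJ}^{-1}(\hat E\hat D^\top)_J\big|_\infty=o_p(T^{-1/2}). \tag{S.9}
$$
Fix a unit vector $u\in\mathbb R^q$ and put $\omega=S^\top\Omega^{-1/2}u$, so that $|\omega|_1\lesssim1$. Regard $Y=\Lambda_{JJ}^{-1}\omega$ and $Y_0=G_{JJ}^{-1}\omega$ as $N\times N$ matrices supported on $J$. By Step 1 and symmetry, $|Y|_1+|Y_0|_1\lesssim1$ and $|Y-Y_0|_2\lesssim N^{-1/2}$. Now
$$
\omega^\top\Lambda_{JJ}^{-1}(\hat E\hat D^\top)_J=\langle\hat E,Y_0D\rangle+\langle\hat E,(Y-Y_0)D\rangle+\langle\hat E,Y(\hat D-D)\rangle .
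$$
By Lemma 2(b), the second term is $O_p\{(NT)^{-1/2}\}$. The third is at most
$$
|\hat D-D|_\infty\sum_{i,j,k}|Y_{ik}||\hat E_{ij}|=O_p(c_TNT^{-1/2})=o_p(T^{-1/2})
$$
in absolute value.

For the first term, put $\zeta_t=\epsilon_t^\top Y_0D(B_t-EB_t)\gamma$. Since $|Y_0D|_1\le|Y_0|_1\|D\|_\infty\lesssim1$, this process is admissible. The variance bound of Lemma 1, applied to the sample means of $\epsilon_t$ and $B_t$, gives
$$
\langle\hat E,Y_0D\rangle=T^{-1}\sum_t\zeta_t+O_p(1/T).
$$
As an $N^2$-vector, $Y_0D$ equals $R^\top\omega$. By the independence in M3, the long-run variance of $\zeta$ is $\omega^\top R\Sigma R^\top\omega=1$. Lemma 1, (S.9) and the Cramér–Wold device give (3.3).

By (S.7), replacing $\Lambda$ by $G$ changes the statistic by $O(T^{1/2}\lambda n/N)$. This proves the last assertion. $\square$

### S.5 Proof of Theorem 3

Here $C=(1-1/T)I$, $D=(1-1/T)(I+A^*)$, $n=1$ and $A^\sharp=0$. Also $G_{JJ}\to1$ and $\Omega\to1$. M5 follows from Section 3.3.2, since $|W_{01}|_2^2=N-2$. The other hypotheses claimed are immediate, with $w=8$.

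(i) We have $g=2$. Replacing it by $1$ subtracts $(1+o(1))T^{1/2}\lambda\to\infty$ from a statistic that is asymptotically normal by Theorem 2.

(ii) Now $\lambda=o(N/T)$. The entrywise bounds of Lemma 2(a) and the variance bound of Lemma 2(b) remain valid, since their proofs do not use $Nc_T\to0$. Comparing the LASSO criterion at its minimizer and at $(A^*,0)$ gives
$$
\lambda|\tilde A|_1\le\tfrac12|\hat E-\hat C\hat b|_2^2+\lambda/2=O_p(N^2/T).
$$
Since $|\tilde\delta|\le1$, (3.2) gives $\tilde\beta-1=O_p\{N/(T\lambda)\}$.

Let $d$ be row 2 of $\hat D$, and let $e$ and $c$ be row 1 of $\hat E$ and of $\hat C$. Condition on the errors and on the covariates of units 1 and 2. The triples $(d_j,e_j,c_j)$, $j\ge3$, are then i.i.d. centered Gaussian. Their covariance is $T^{-1}$ times the sample covariance of $(y_{t2},\epsilon_{t1},X_{t1})$, and this sample covariance equals
$$
\begin{pmatrix}2&-1/2&0\\-1/2&1&0\\0&0&1\end{pmatrix}+O_p(T^{-1/2}).
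$$
Among the coordinates $j\le2$, both $d_2$ and $c_1$ equal $1+O_p(T^{-1/2})$, and the others are $O_p(T^{-1/2})$. Since $N\le T$, Chebyshev's inequality gives
$$
|d|_2^2=1+\frac{2N}T+O_p(T^{-1/2}),\qquad\langle d,e\rangle=-\frac N{2T}+O_p(T^{-1/2}),\qquad\langle d,c\rangle=O_p(T^{-1/2}).
$$

Suppose that sign consistency holds. The first row of $W_{01}$ is zero and the row constraints are strict. So, with probability tending to one, the first-order condition for $\hat A_{12}>0$ reads
$$
|d|_2^2\Big(\hat A_{12}-\frac12\Big)=\langle d,e\rangle-(\tilde\beta-1)\langle d,c\rangle-\frac\lambda{|\tilde A_{12}|}\le-\Big(\frac12+o_p(1)\Big)\frac NT .
$$
Hence $\hat A_{12}-1/2\le-N/(7T)$ with probability tending to one. Either centering term is $O(\lambda)=o(N/T)$, so the statistic in (3.3) tends to $-\infty$ in probability. $\square$
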